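# Linear perturbations and the radius of metric regularity in infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In finite dimensions, the least norm of a linear perturbation that destroys metric regularity of a closed-graph mapping equals its rate of surjection (Dontchev–Lewis–Rockafellar). We determine what remains of this theorem for mappings between nonzero real Banach spaces $X$ and $Y$. It holds at every point of every closed graph only if both spaces are finite dimensional. If the reference point may move by an arbitrarily small amount, it holds for all closed graphs exactly when $X$ is Asplund, whatever $Y$ is, and perturbations of rank one then suffice. For Hilbert spaces we find an exact formula for the radius at a fixed point. For monotone operators in a Hilbert space, this radius is at most $1+\sqrt2$ times the rate of surjection, and the constant is sharp in infinite dimensions.

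**Keywords:** metric regularity, radius of regularity, linear perturbation, Asplund space, slope, monotone operator.

## 1. Introduction

The smallest singular value of a square matrix has two meanings. It measures how stably a linear system can be solved, and it is the distance from the matrix to the singular ones. This paper asks how far the two meanings agree for nonlinear equations and inclusions in infinite dimensional spaces.

Let $X$ and $Y$ be nonzero real Banach spaces, and let $F:X\rightrightarrows Y$ be a set-valued mapping. Its graph $\operatorname{Gr}F$ is always assumed closed. We denote closed balls by $B(x,t)$ and use the sum norm in $X\times Y$. The *rate of surjection* $\operatorname{Sur}F(p)$ at $p\in\operatorname{Gr}F$ is the supremum of those $r>0$ for which there is an $\varepsilon>0$ such that

$$B(v,rt)\subset F(B(x,t))\quad\text{whenever }(x,v)\in\operatorname{Gr}F,\ \|(x,v)-p\|<\varepsilon,\ 0<t<\varepsilon .$$

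It is zero if there is no such $r$. Its reciprocal is the modulus of metric regularity. We call $F$ *regular* at $p$ if $\operatorname{Sur}F(p)>0$, and *singular* at $p$ otherwise.

For $p=(x,v)\in\operatorname{Gr}F$ and a bounded linear operator $A:X\to Y$, put

$$\sigma(p,A)=\operatorname{Sur}(F+A)(x,v+Ax),\qquad \operatorname{rad}F(p)=\inf\{\|A\|:\ \sigma(p,A)=0\},$$

with $\inf\emptyset=\infty$. The second quantity is the *radius of regularity*. We write $\operatorname{rad}_1F(p)$ when only operators of rank at most one are admitted. Miljutin's theorem (Dmitruk, Miljutin, Osmolovskii, 1980; see Ioffe, 2000, for set-valued mappings) gives

$$\sigma(p,A')\ge\sigma(p,A)-\|A-A'\|. \tag{1}$$

Hence $\operatorname{Sur}F\le\operatorname{rad}F\le\operatorname{rad}_1F$.

Dontchev, Lewis and Rockafellar (2003) proved that the three quantities coincide if $X$ and $Y$ are finite dimensional. Ioffe (2003a) gave another proof, based on slopes, and discussed two ways of going further.

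The first is to admit Lipschitz perturbations. The equality then holds for continuous single-valued mappings (Ioffe, 2003a) and for set-valued mappings between Asplund spaces (Gfrerer, Kruger, 2023).

The second is to keep the perturbations linear, and here much less is known. The equality holds for sublinear mappings (Dontchev, Lewis, Rockafellar, 2003), for a class of mappings with finite dimensional range (Mordukhovich, 2004), and under a perfect regularity assumption (Ioffe, Sekiguchi, 2009; see also Ioffe, 2016, Section 5.4). It can fail in a Hilbert space (Ioffe, 2003b).

Our first result identifies the spaces in which linear perturbations recover the rate of surjection. Recall that $X$ is *Asplund* if each of its separable subspaces has a separable dual. Lower limits at a point always include the value at the point itself.

**THEOREM 1.1.** *Let $X$ and $Y$ be nonzero Banach spaces.*

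*(a) The equality $\operatorname{rad}F(p)=\operatorname{Sur}F(p)$ holds for all closed-graph $F:X\rightrightarrows Y$ and all $p\in\operatorname{Gr}F$ if and only if $X$ and $Y$ are finite dimensional.*

*(b) The equality*

$$\operatorname{Sur}F(\bar p)=\liminf_{p\to\bar p,\ p\in\operatorname{Gr}F}\operatorname{rad}F(p)$$

*holds for all closed-graph $F:X\rightrightarrows Y$ and all $\bar p\in\operatorname{Gr}F$ if and only if $X$ is Asplund. In that case it also holds with $\operatorname{rad}_1$ in place of $\operatorname{rad}$.*

*(c) If $X$ is not Asplund, there is a closed-graph $F$ with $1/3\le\operatorname{Sur}F\le2$ and $\operatorname{rad}F=\infty$ at every point of its graph.*

Thus, when the domain is Asplund, the finite dimensional theorem fails only because the radius need not be lower semicontinuous. It holds in full for regularity on an open part of the graph (Corollary 3.1). If $Y$ is Asplund too, the positive half of (b) follows quickly from the coderivative criterion recalled in Section 2. What is new in (b) is that the assumption on $X$ is necessary, and that $Y$ may be arbitrary, for instance $C(T)$, $L^1$ or $L^\infty$.

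We then turn to the radius at a fixed point. Theorem 5.1 computes it for every closed-graph mapping between Hilbert spaces. Theorem 6.1 shows that for every monotone operator with closed graph in a Hilbert space

$$\operatorname{Sur}F(p)\le\operatorname{rad}F(p)\le(1+\sqrt2)\operatorname{Sur}F(p),$$

and that the constant cannot be lowered in infinite dimensions. Neither result needs a compactness assumption. We do not obtain a formula at a fixed point outside Hilbert spaces.

## 2. Slope, subgradients and regularity criteria

This section collects the known facts that will be used repeatedly.

By definition, $\sigma(\cdot,A)$ is lower semicontinuous on $\operatorname{Gr}F$. Together with (1), this shows that $\sigma$ is jointly lower semicontinuous, with the norm topology on operators.

We use Ekeland's principle in the following form. If $\varphi$ is continuous and bounded below on a complete metric space, then for each $z_0$ there is a $z$ that minimizes $\varphi+d(\cdot,z)$ and satisfies $\varphi(z)+d(z,z_0)\le\varphi(z_0)$.

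The *slope* of a function $f$ at $x$ is

$$|\nabla f|(x)=\limsup_{u\to x,\ u\ne x}\frac{(f(x)-f(u))^+}{\|u-x\|}.$$

We denote by $\operatorname{lip}f(x)$ the infimum of the Lipschitz constants of $f$ on neighborhoods of $x$. The next statement is a special case of Theorem 2.2 in Ioffe (2003a).

**THEOREM 2.1.** *If $f:X\to\mathbb R$ is continuous, then*

$$\operatorname{Sur}f(\bar x)=\liminf_{x\to\bar x}\min\{|\nabla f|(x),\,|\nabla(-f)|(x)\}.$$

A functional $x^*$ is a *Fréchet subgradient* of $h$ at $x$ if $h(x)$ is finite and $h(u)\ge h(x)+\langle x^*,u-x\rangle+o(\|u-x\|)$. We need one case of the fuzzy sum rule (Fabian, 1989; Mordukhovich, 2006, Theorem 2.33).

**THEOREM 2.2.** *Let $X$ be Asplund, let $h:X\to(-\infty,\infty]$ be lower semicontinuous, and let $s\ge0$. Suppose that $h(0)=0$ and $h\ge-s\|\cdot\|$. Then for each $\varepsilon>0$ there are a point $x$ and a Fréchet subgradient $z^*$ of $h$ at $x$ such that $\|x\|<\varepsilon$, $|h(x)|<\varepsilon$ and $\|z^*\|\le s+\varepsilon$.*

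We write $x^*\in D^*F(p)(y^*)$ if $(x^*,-y^*)$ is a Fréchet subgradient at $p$ of the indicator function of $\operatorname{Gr}F$. For linear $A$, the definition gives

$$D^*(F+A)(x,v+Ax)(y^*)=D^*F(x,v)(y^*)+A^*y^*. \tag{2}$$

The coderivative criterion reads as follows (see Kruger, 1988; Ioffe, 2000; Mordukhovich, 2006, Section 4.1).

**THEOREM 2.3.** *If $X$ and $Y$ are Asplund, then*

$$\operatorname{Sur}F(\bar p)=\liminf_{p\to\bar p,\ p\in\operatorname{Gr}F}\ \inf\{\|x^*\|:\ x^*\in D^*F(p)(y^*),\ \|y^*\|=1\}.$$

## 3. The Asplund case

**THEOREM 3.1.** *Let $X$ be Asplund, let $Y$ be any Banach space, and let $F:X\rightrightarrows Y$ have closed graph. Then for every $\bar p\in\operatorname{Gr}F$*

$$\operatorname{Sur}F(\bar p)=\liminf_{p\to\bar p}\operatorname{rad}F(p)=\liminf_{p\to\bar p}\operatorname{rad}_1F(p),$$

*the limits being taken along the graph.*

Theorem 2.3 is not available here. We shall instead fix one direction in $Y$ and penalize all motion transversal to it. The penalty constant may grow without bound during the proof, since it does not enter the estimate of the rate.

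Let $e\in Y$ and $e^*\in Y^*$ satisfy $\|e\|=\|e^*\|=\langle e^*,e\rangle=1$. Put

$$Pv=v-\langle e^*,v\rangle e,\qquad A_{x^*}x=-\langle x^*,x\rangle e .$$

Let $p\in\operatorname{Gr}F$, $x^*\in X^*$ and $s\ge0$. We call the pair $(p,x^*)$ *$s$-critical* if there is a $K\ge0$ such that

$$\langle e^*,\Delta v\rangle-\langle x^*,\Delta x\rangle+s\|\Delta x\|+K\|P\Delta v\|\ge0 \tag{3}$$

for all sufficiently small $(\Delta x,\Delta v)$ with $p+(\Delta x,\Delta v)\in\operatorname{Gr}F$. Two lemmas about such pairs precede the proof of the theorem.

**LEMMA 3.1.** *(a) If $(p,x^*)$ is $s$-critical, then $\sigma(p,A_{x^*})\le s$.*

*(b) Suppose that (3) holds near $p$ with $\eta\|\Delta v\|$ added to its left side, where $0\le\eta<1$. Then $(p,x^*)$ is $s'$-critical for $s'=(s+\eta\|x^*\|)/(1-\eta)$.*

*Proof.* (a) Let $p=(x,v)$ and $0<r<\sigma(p,A_{x^*})$. For small $t>0$ there is a $\Delta x$ with $\|\Delta x\|\le t$ and

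$$v+A_{x^*}x-rte\in(F+A_{x^*})(x+\Delta x).$$

This means that $p+(\Delta x,\Delta v)\in\operatorname{Gr}F$ for $\Delta v=(\langle x^*,\Delta x\rangle-rt)e$. Since $P\Delta v=0$, (3) gives $rt\le st$.

(b) Put $w=\langle e^*,\Delta v\rangle-\langle x^*,\Delta x\rangle$. Only the case $w<0$ needs proof. In this case $\|\Delta v\|\le-w+\|x^*\|\|\Delta x\|+\|P\Delta v\|$, so that

$$(1-\eta)w+(s+\eta\|x^*\|)\|\Delta x\|+(K+\eta)\|P\Delta v\|\ge0 .$$

Divide by $1-\eta$. ∎

**LEMMA 3.2.** *Let $X$ be Asplund and let $(p,x^*)$ be $s$-critical. For each $\varepsilon>0$ there is an $\varepsilon$-critical pair $(p',x^*+z^*)$ with $\|p'-p\|<\varepsilon$ and $\|z^*\|\le s+\varepsilon$.*

*Proof.* We may assume that $p=0$. Choose $R\in(0,\varepsilon)$ so that (3) holds on $\Gamma=\operatorname{Gr}F\cap B(0,R)$, and put

$$g(x,v)=\langle e^*,v\rangle-\langle x^*,x\rangle+(K+1)\|Pv\|.$$

On $\Gamma$ we have $\|Pv\|\le g(x,v)+s\|x\|$. The definition of $g$ then bounds $|\langle e^*,v\rangle|$ as well. So there is a constant $C$ with

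$$\|(x,v)\|\le C(|g(x,v)|+\|x\|),\qquad (x,v)\in\Gamma. \tag{4}$$

Let $h$ be the lower semicontinuous envelope of the function $x\mapsto\inf\{g(x,v):(x,v)\in\Gamma\}$. Then $h\ge-s\|\cdot\|$ and $h(0)=0$. Theorem 2.2 gives a point $x_1$ and a Fréchet subgradient $z^*$ of $h$ at $x_1$ with

$$C(|h(x_1)|+\|x_1\|)<R,\qquad\|z^*\|\le s+\varepsilon.$$

For a small $\delta>0$, the function

$$\Phi(x,v)=g(x,v)-h(x_1)-\langle z^*,x-x_1\rangle+\frac\varepsilon2\|x-x_1\|$$

is therefore nonnegative on the closed set $\Gamma'=\{(x,v)\in\Gamma:\|x-x_1\|\le\delta\}$.

By the definition of $h$, there are $q_n=(u_n,v_n)\in\Gamma'$ with $u_n\to x_1$ and $g(q_n)\to h(x_1)$. Thus $\Phi(q_n)\to0$, and $\limsup\|q_n\|<R$ by (4). The $v_n$ need not converge.

Fix $\eta\in(0,1)$. Ekeland's principle gives points $p_n\in\Gamma'$ with $\|p_n-q_n\|\le\Phi(q_n)/\eta$ that minimize $\Phi+\eta\|\cdot-p_n\|$ on $\Gamma'$. For large $n$, both norm constraints defining $\Gamma'$ are strict at $p'=p_n$. Hence $p'$ is a local minimizer on $\operatorname{Gr}F$, and small increments from $p'$ along the graph satisfy

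$$\langle e^*,\Delta v\rangle-\langle x^*+z^*,\Delta x\rangle+\Big(\frac\varepsilon2+\eta\Big)\|\Delta x\|+(K+1)\|P\Delta v\|+\eta\|\Delta v\|\ge0 .$$

If $\eta$ was chosen small enough, Lemma 3.1(b) shows that $(p',x^*+z^*)$ is $\varepsilon$-critical. ∎

*Proof of Theorem 3.1.* The function $\operatorname{Sur}F$ is lower semicontinuous and $\operatorname{Sur}F\le\operatorname{rad}F\le\operatorname{rad}_1F$. So it suffices to take $r>\operatorname{Sur}F(\bar p)$ and $\varepsilon>0$, and to find $p\in\operatorname{Gr}F$ with $\|p-\bar p\|\le2\varepsilon$ and $\operatorname{rad}_1F(p)\le r+3\varepsilon$.

**Step 1.** There are $(x_0,v_0)\in\operatorname{Gr}F$ arbitrarily close to $\bar p$, an arbitrarily small $t>0$, and a point $y\in B(v_0,rt)\setminus F(B(x_0,t))$. Choose $\eta\in(0,1)$ with $r/(1-\eta)=r+\varepsilon$.

Apply Ekeland's principle to the function $\|v-y\|$ on $\operatorname{Gr}F$, with the metric $r\|\Delta x\|+\eta\|\Delta v\|$. We get $p_0=(x,v)\in\operatorname{Gr}F$ such that $\|v-y\|+r\|x-x_0\|\le rt$ and

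$$\|v+\Delta v-y\|+r\|\Delta x\|+\eta\|\Delta v\|\ge\|v-y\|$$

for all increments from $p_0$ along the graph. In particular $\|x-x_0\|\le t$, so that $v\ne y$. Also $\|v-v_0\|\le2rt$, so we may assume $\|p_0-\bar p\|<\varepsilon$.

Set $e=(v-y)/\|v-y\|$ and choose $e^*$ as above. For $\|\Delta v\|<\|v-y\|$,

$$\|v+\Delta v-y\|\le\|v-y\|+\langle e^*,\Delta v\rangle+\|P\Delta v\|.$$

By Lemma 3.1(b), the pair $(p_0,0)$ is $(r+\varepsilon)$-critical.

**Step 2.** Keep $e$ and $e^*$ fixed. Put $x_0^*=0$, $s_0=r+\varepsilon$ and $s_k=2^{-k}\varepsilon$ for $k\ge1$. Lemma 3.2 gives, by induction, $s_k$-critical pairs $(p_k,x_k^*)$ with

$$\|p_k-p_{k-1}\|<s_k,\qquad\|x_k^*-x_{k-1}^*\|\le s_{k-1}+s_k .$$

They converge in norm to a pair $(p,x^*)$ with $p\in\operatorname{Gr}F$, $\|p-\bar p\|\le2\varepsilon$ and $\|x^*\|\le r+3\varepsilon$. By Lemma 3.1(a), $\sigma(p_k,A_{x_k^*})\le s_k$. Lower semicontinuity of $\sigma$ yields $\sigma(p,A_{x^*})=0$. ∎

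**COROLLARY 3.1.** *Under the assumptions of Theorem 3.1, let $U$ be a relatively open subset of $\operatorname{Gr}F$ with $r=\inf_U\operatorname{Sur}F<\infty$. Then*

$$r=\inf\{\|A\|:\ \sigma(p,A)=0\ \text{for some }p\in U\},$$

*and for $0\le\rho\le r$*

$$\inf_{\|A\|\le\rho}\ \inf_{p\in U}\sigma(p,A)=r-\rho .$$

*In both formulas it is enough to use operators of rank at most one.*

*Proof.* The lower bounds for the two infima come from (1). For each $\varepsilon>0$, the theorem gives $p\in U$ and an $A$ of rank at most one with $\sigma(p,A)=0$ and $r\le\|A\|\le r+\varepsilon$. If $r>0$, then (1) gives $\sigma(p,\rho A/\|A\|)\le r+\varepsilon-\rho$. If $r=0$, the second formula is trivial. ∎

## 4. Mappings that no linear perturbation makes singular

We first show that the assumption on $X$ cannot be weakened. The function below is a two-sided relative of the rough norms of Leach and Whitfield (1972).

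**THEOREM 4.1.** *If $X$ is not Asplund, there is a $2$-Lipschitz function $f:X\to\mathbb R$ such that $\operatorname{Sur}(f+\varphi)(x)\ge1/3$ for every $x\in X$ and every Fréchet differentiable $\varphi:X\to\mathbb R$.*

*Proof.* **Step 1.** Let $Z\subset X$ be a separable closed subspace with nonseparable dual, and put $\delta=1/11$. For a finite binary word $s$, let $[s]\subset\{0,1\}^{\mathbb N}$ be the set of sequences that begin with $s$.

By Theorem 1 of Stegall (1975), there are a weak\* compact subset $D$ of the unit sphere of $Z^*$, a continuous surjection $\pi_0:D\to\{0,1\}^{\mathbb N}$, and vectors $z_s\in Z$ such that

$$\|z_s\|\le1+\delta,\qquad|\langle z^*,z_s\rangle-\mathbf 1_{[s]}(\pi_0z^*)|\le\delta/2\quad(z^*\in D).$$

The functionals in the unit ball of $X^*$ whose restrictions to $Z$ lie in $D$ form a weak\* compact set. By the Hahn–Banach theorem, the map $\pi(x^*)=\pi_0(x^*|_Z)$ takes this set onto $\{0,1\}^{\mathbb N}$. By Zorn's lemma, it has a minimal closed subset $Q$ on which $\pi$ is still onto. The sets $Q_s=Q\cap\pi^{-1}[s]$ are nonempty, and both open and closed in $Q$.

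Every nonempty open subset $V$ of $Q$ contains some $Q_s$. Indeed, by minimality $\pi(Q\setminus V)$ is a proper closed set, so it misses some $[s]$.

**Step 2.** Put

$$m_i(x)=\max_{x^*\in Q_i}\langle x^*,x\rangle\quad(i=0,1),\qquad f=m_0-m_1 .$$

Given $x$ and $t>0$, choose $s$ with

$$Q_s\subset\{x^*\in Q_1:\ \langle x^*,x\rangle>m_1(x)-\delta t\},$$

and let $h=z_{s0}-z_{s1}$. As a function on $Q$, the vector $h$ is at least $1-\delta$ on $Q_{s0}$ and at most $-1+\delta$ on $Q_{s1}$. On $Q_0$ its absolute value is at most $\delta$. Hence, for both signs,

$$f(x\pm th)\le f(x)-(1-3\delta)t .$$

Choose the sign so that $\langle\varphi'(x),\pm h\rangle\le0$. Since $\|h\|\le2+2\delta$, letting $t\to0$ gives

$$|\nabla(f+\varphi)|(x)\ge\frac{1-3\delta}{2+2\delta}=\frac13 .$$

Exchanging $Q_0$ and $Q_1$ gives the same bound for $-f-\varphi$. It remains to apply Theorem 2.1. ∎

At a single point, the same effect occurs in every infinite dimensional space. We use a slowly turning linear functional. Slow rotations of this kind appear in Ives and Preiss (2000), and weak\* null sequences of unit functionals were used for counterexamples on differentiability by Borwein and Fabian (1993).

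Let $Z$ be an infinite dimensional Banach space. By the theorem of Josefson (1975) and Nissenzweig (1975), some sequence of unit vectors $z_n^*\in Z^*$ tends to zero weak\*. Changing signs, we may assume that $\|z_n^*+z_{n+1}^*\|\ge1$ for all $n$. For $0\le\lambda\le1/2$, the combination of these two vectors with weights $\lambda$ and $1-\lambda$ has norm at least $\max\{1-2\lambda,\lambda\}\ge1/3$.

Project the segments $[z_n^*,z_{n+1}^*]$ radially onto the unit sphere and traverse them more and more slowly. For any prescribed $\omega_0\in(0,1)$, this gives a path $\gamma:\mathbb R\to Z^*$, constant on $(-\infty,0]$, with the following properties:

- $\|\gamma(\tau)\|=1$, and $\gamma(\tau)\to0$ weak\* as $\tau\to\infty$;
- the Lipschitz constant $\omega(\tau)$ of $\gamma$ on $[\tau-1,\infty)$ is at most $\omega_0$, and it tends to zero as $\tau\to\infty$.

Put $\tau(z)=-\log\|z\|$ and

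$$f(z)=\langle\gamma(\tau(z)),z\rangle,\qquad f(0)=0. \tag{5}$$

**LEMMA 4.1.** *The function (5) is $2$-Lipschitz and has the following properties.*

*(a) For $z\ne0$, the difference between $f$ and the linear functional $\gamma(\tau(z))$ has $\operatorname{lip}$ at most $\omega(\tau(z))$ at $z$.*

*(b) For each $a\in Z$ and $\varepsilon>0$, there is a ball about zero in which $|f(z+ta)-f(z)|\le\varepsilon|t|$.*

*(c) $\operatorname{Sur}f(0)=\operatorname{lip}f(0)=1$, and $\operatorname{Sur}(f+z^*)(0)\ge1/2$ for all $z^*\in Z^*$.*

*Proof.* Part (a) follows by letting $u,u'\to z$ in the identity

$$f(u)-f(u')-\langle\gamma(\tau(z)),u-u'\rangle=\langle\gamma(\tau(u))-\gamma(\tau(u')),u\rangle+\langle\gamma(\tau(u'))-\gamma(\tau(z)),u-u'\rangle .$$

Thus $\operatorname{lip}f(z)\le1+\omega(\tau(z))$ for $z\ne0$. Along the line $t\mapsto z+ta$, the corresponding bound is $|\langle\gamma(\tau(z)),a\rangle|+\omega(\tau(z))\|a\|$, which tends to zero as $z\to0$. Since $f$ is continuous at zero, these local bounds can be integrated along segments. This gives the Lipschitz property, part (b), and $\operatorname{lip}f(0)\le1$.

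By (a), the slopes of $\pm(f+z^*)$ at $z\ne0$ are at least $\|\gamma(\tau(z))+z^*\|-\omega(\tau(z))$. On each sphere about zero, $f$ agrees with a linear functional, so the slopes at zero equal $\limsup_{\tau\to\infty}\|\gamma(\tau)+z^*\|$. Theorem 2.1 and weak\* lower semicontinuity of the norm now give

$$\operatorname{Sur}(f+z^*)(0)\ge\liminf_{\tau\to\infty}\|\gamma(\tau)+z^*\|\ge\max\{\|z^*\|,\,1-\|z^*\|\}.$$

Together with $\operatorname{Sur}f(0)\le\operatorname{lip}f(0)$, this proves (c). ∎

*Proof of Theorem 1.1.* Fix a unit vector $y^*\in Y^*$. To a continuous $f:X\to\mathbb R$ associate the mapping

$$F_f(x)=\{y\in Y:\ \langle y^*,y\rangle=f(x)\}.$$

Its graph is closed, $\operatorname{Sur}F_f(x,y)=\operatorname{Sur}f(x)$, and $F_f+A=F_{f+A^*y^*}$. So Theorem 4.1 proves (c), and (b) follows from (c) and Theorem 3.1.

The "if" part of (a) is the theorem of Dontchev, Lewis and Rockafellar. If $\dim X=\infty$, take $f$ from (5) with $Z=X$. By Lemma 4.1(c), $\operatorname{Sur}F_f(0,0)=1$ and $\operatorname{rad}F_f(0,0)=\infty$.

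Suppose finally that $\dim Y=\infty$, and take $f$ from (5) with $Z=Y$. Choose unit vectors $x_0\in X$ and $x_0^*\in X^*$ with $\langle x_0^*,x_0\rangle=1$, and put

$$F(x)=\{y:\ f(y)=\langle x_0^*,x\rangle\}.$$

The supremum of $f$ on the sphere of radius $t$ is $t$, so $\operatorname{Sur}F(0,0)\le1$.

Fix $A$ and $\varepsilon\in(0,1)$. For $(x,w)\in\operatorname{Gr}(F+A)$ and $w'\in Y$, all close to zero, consider

$$\psi(t)=\langle x_0^*,x\rangle+t-f(w'-Ax-tAx_0).$$

By Lemma 4.1, $|\psi(0)|\le(1+\varepsilon)\|w'-w\|$, and $\psi$ increases at rate at least $1-\varepsilon$ on a fixed interval about zero. It therefore has a root $t$ with $|t|\le\frac{1+\varepsilon}{1-\varepsilon}\|w'-w\|$. For this root, $w'\in(F+A)(x+tx_0)$. Hence $\operatorname{Sur}(F+A)(0,0)\ge1$ for all $A$, and $\operatorname{rad}F(0,0)=\infty$. ∎

**REMARK 4.1.** Lemma 3.1 of Ioffe (2003a) produces, in finite dimensions, a linear perturbation that makes the slope of a function arbitrarily small at a nearby point. Remark 3.1 there suggests an extension to spaces with a Gâteaux differentiable renorm. Theorem 4.1 shows that such an extension needs the Asplund property. It fails, for example, in $\ell^1$.

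## 5. The Hilbert space case

In this section $X$ and $Y$ are Hilbert spaces, identified with their duals. We say that a sequence $(u_n)$ has *type* $(\alpha,a)$ if it converges weakly to some $u$, with $\|u\|=\alpha$ and $\|u_n-u\|\to a$. In this case $\|u_n\|^2\to\alpha^2+a^2$. Every bounded sequence has a subsequence of some type.

Let $\mathcal D(\bar p)$ be the set of quadruples $(\alpha,a,\beta,b)$ for which there are points $p_n\to\bar p$ in $\operatorname{Gr}F$, unit vectors $y_n^*$ and vectors $x_n^*\in D^*F(p_n)(y_n^*)$ such that $(x_n^*)$ has type $(\alpha,a)$ and $(y_n^*)$ has type $(\beta,b)$.

**THEOREM 5.1.** *Let $X$ and $Y$ be Hilbert spaces, let $F:X\rightrightarrows Y$ have closed graph, and let $\bar p\in\operatorname{Gr}F$. Then*

$$\operatorname{rad}F(\bar p)=\inf_{\mathcal D(\bar p)}\max\Big\{\frac\alpha\beta,\ \frac ab\Big\},$$

*where $0/0=0$ and $c/0=\infty$ for $c>0$. Moreover, for every $\rho\ge0$*

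$$\inf_{\|A\|\le\rho}\sigma(\bar p,A)^2=\inf_{\mathcal D(\bar p)}\Big([(\alpha-\rho\beta)^+]^2+[(a-\rho b)^+]^2\Big).$$

For $\rho=0$ this says that $\operatorname{Sur}F(\bar p)^2=\inf(\alpha^2+a^2)$. Note that $\beta^2+b^2=1$. So, when $\beta,b>0$, the rate of surjection involves a quadratic mean of the ratios $\alpha/\beta$ and $a/b$, while the radius involves their maximum. The reason is that a linear operator must cancel the weak limit and the weakly null remainder separately.

**LEMMA 5.1.** *Let $(u_n)\subset X$ have type $(\alpha,a)$, and let $(v_n)\subset Y$ have type $(\beta,b)$. Then, over linear operators $S:Y\to X$,*

$$\min_{\|S\|\le\rho}\ \liminf_{n\to\infty}\|u_n+Sv_n\|^2=[(\alpha-\rho\beta)^+]^2+[(a-\rho b)^+]^2 .$$

*Proof.* Let $u$ and $v$ be the weak limits. Since $S$ is weakly continuous,

$$\|u_n+Sv_n\|^2=\|u+Sv\|^2+\|(u_n-u)+S(v_n-v)\|^2+o(1). \tag{6}$$

This gives the inequality "$\ge$".

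Suppose that $ab>0$. Applying the Gram–Schmidt process to a suitable subsequence, we find orthonormal sequences $(e_n)\subset u^\perp$ and $(f_n)\subset v^\perp$ with $u_n-u-ae_n\to0$ and $v_n-v-bf_n\to0$. Put

$$Sy=-\min\Big\{\rho,\frac\alpha\beta\Big\}\frac{\langle y,v\rangle u}{\alpha\beta}-\min\Big\{\rho,\frac ab\Big\}\sum_n\langle y,f_n\rangle e_n .$$

Omit the first term if $\alpha\beta=0$, and the second if $ab=0$. The two terms act on orthogonal subspaces and have orthogonal ranges, so $\|S\|\le\rho$. By (6), $S$ gives equality. ∎

*Proof of Theorem 5.1.* By Theorem 2.3 and (2), $\sigma(\bar p,A)$ is the infimum of $\liminf\|x_n^*+A^*y_n^*\|$ over all sequences $p_n\to\bar p$, $\|y_n^*\|=1$, $x_n^*\in D^*F(p_n)(y_n^*)$. If this infimum is finite, it is the limit along one such sequence. The $x_n^*$ of that sequence are bounded, so we may assume that $(x_n^*)$ and $(y_n^*)$ have types.

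Lemma 5.1 with $S=A^*$ now gives the second formula. It also shows that $\sigma(\bar p,A)=0$ for some $A$ with $\|A\|\le\rho$ if and only if some element of $\mathcal D(\bar p)$ satisfies $\alpha\le\rho\beta$ and $a\le\rho b$. This is the first formula. ∎

## 6. A sharp estimate for monotone operators

Let $H$ be a Hilbert space. A mapping $F:H\rightrightarrows H$ is *monotone* if $\langle x-x',v-v'\rangle\ge0$ for all $(x,v),(x',v')\in\operatorname{Gr}F$. By Section 4, the ratio of the radius to the rate of surjection can be infinite for general mappings of $H$. Monotonicity bounds it by a universal constant.

**THEOREM 6.1.** *Let $F:H\rightrightarrows H$ be monotone with closed graph. Then at every $\bar p\in\operatorname{Gr}F$*

$$\operatorname{Sur}F(\bar p)\le\operatorname{rad}F(\bar p)\le(1+\sqrt2)\operatorname{Sur}F(\bar p).$$

*If $\dim H=\infty$, the constant cannot be lowered, even for monotone bi-Lipschitz homeomorphisms of $H$.*

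The constant comes from the following lemma. The rescaling in its first step is the one used for the structured singular value with two blocks (Doyle, 1982).

**LEMMA 6.1.** *Let $T$ be a bounded linear operator on a Hilbert sum $H_1\oplus H_2$. Suppose that $\langle Tu,u\rangle\ge0$ for all $u$, and that $\|T\|>1+\sqrt2$. Then there is a $u\ne0$ with $\|(Tu)_i\|\ge\|u_i\|$ for both $i=1$ and $i=2$.*

*Proof.* The claim is obvious if one of the summands is zero. Let both be nonzero, and suppose that there is no such $u$.

**Step 1.** Put $q_i(u)=\|u_i\|^2-\|(Tu)_i\|^2$. The joint range of two real quadratic forms is a convex cone (Dines, 1941). In our case this cone misses the open negative quadrant. Separating the two sets, and exchanging the indices if necessary, we get $k^2q_1+q_2\ge0$ for some $k\in[0,1]$.

We claim that there is an operator $N$ with $\|N\|\le1$ whose blocks satisfy

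$$N_{11}=T_{11},\qquad N_{22}=T_{22},\qquad N_{12}=kT_{12},\qquad T_{21}=kN_{21}. \tag{7}$$

If $k>0$, take $N=\Lambda T\Lambda^{-1}$, where $\Lambda(u_1,u_2)=(ku_1,u_2)$. If $k=0$, then $q_2\ge0$ gives $T_{21}=0$ and $\|T_{22}\|\le1$. Our assumption, applied to vectors $(u_1,0)$, then gives $\|T_{11}\|\le1$. So in this case $N=\operatorname{diag}(T_{11},T_{22})$ will do.

**Step 2.** We show that $\|T_{12}\|\le2$. Take unit vectors $z\in H_1$ and $w\in H_2$, and put

$$\theta=\langle T_{12}w,z\rangle,\quad c=\langle N_{21}z,w\rangle,\quad d_1=\langle T_{11}z,z\rangle,\quad d_2=\langle T_{22}w,w\rangle .$$

The inequality $\langle Tu,u\rangle\ge0$ for $u=(z,-w)$ reads $\theta\le d_1+d_2-kc$. Since $\|N\|\le1$, we have $d_1^2+c^2\le1$ and $d_2^2+k^2\theta^2\le1$. By the Cauchy–Schwarz inequality,

$$(1+k^2)\theta\le(d_1-kc)+(d_2+k\cdot k\theta)\le2\sqrt{1+k^2}.$$

Thus $\theta\le2$.

**Step 3.** For unit vectors $u_i,z_i\in H_i$, consider the $2\times2$ matrices

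$$M=(\langle T_{ij}u_j,z_i\rangle),\qquad M'=(\langle N_{ij}u_j,z_i\rangle).$$

The norm of $T$ is the supremum of the norms of such matrices $M$. The singular values $s_1,s_2$ of $M'$ lie in $[0,1]$.

By (7), $|\det M|=|\det M'|=s_1s_2$. By (7) and Step 2, the sum $\Sigma$ of the squares of the entries of $M$ is at most $s_1^2+s_2^2+4$. Therefore

$$2\|M\|=\sqrt{\Sigma+2|\det M|}+\sqrt{\Sigma-2|\det M|}\le\sqrt{(s_1+s_2)^2+4}+\sqrt{(s_1-s_2)^2+4}.$$

The right side is convex in $(s_1,s_2)$. Its values at the vertices of the unit square are $4$, $2\sqrt5$ and $2+2\sqrt2$. Hence $\|T\|\le1+\sqrt2$, a contradiction. ∎

Recall that $F$ is *strongly regular* at $(\bar x,\bar v)$ if, near $(\bar v,\bar x)$, the graph of $F^{-1}$ is the graph of a Lipschitz map $G$ defined on a neighborhood of $\bar v$. In this case $\operatorname{lip}G(\bar v)=1/\operatorname{Sur}F(\bar x,\bar v)$. Moreover, $F+A$ is strongly regular at the corresponding point whenever $\|A\|<\operatorname{Sur}F(\bar x,\bar v)$ (Dontchev, Rockafellar, 2014, Sections 3G and 5F).

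*Proof of Theorem 6.1.* We may assume that $\bar p=(0,0)$ and $0<\operatorname{Sur}F(\bar p)<\infty$. Put $L=1/\operatorname{Sur}F(\bar p)$.

**Step 1.** The mapping $F$ is strongly regular at $\bar p$, by an argument that goes back to Kenderov (1975). Let $(x,v)$ and $(x',v)$ be points of the graph close to $\bar p$. By regularity there are $x_t\in F^{-1}(v+t(x'-x))$ with $x_t\to x$ as $t\downarrow0$. Monotonicity gives $\langle x_t-x',x'-x\rangle\ge0$, and in the limit $x=x'$.

So $F^{-1}$ locally coincides with a monotone Lipschitz map $G$, defined on an open ball $V$ about zero, and $\operatorname{lip}G(0)=L$.

**Step 2.** Take countably many pairs of points along which $\operatorname{lip}G(0)$ is approached. By repeatedly adding images under $G$ and taking closed spans, we place them in a separable closed subspace $H_1$ with $G(H_1\cap V)\subset H_1$.

The restriction of $G$ to $H_1\cap V$ is Gâteaux differentiable outside a Gaussian null set (Benyamini, Lindenstrauss, 2000, Chapter 6). By Fubini's theorem, its Lipschitz constant on an open ball is the supremum of the norms of its derivatives in that ball. Hence there are points $y_n\to0$ in $H_1$ at which the derivatives $T_n:H_1\to H_1$ satisfy $\|T_n\|\to L$. By monotonicity, $\langle T_nu,u\rangle\ge0$.

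Fix a free ultrafilter on $\mathbb N$ and form the ultrapower $\widehat H$ of $H_1$. This is the Hilbert space of bounded sequences in $H_1$ modulo sequences of norm zero, the inner product being the limit of the inner products along the ultrafilter. Identify $H_1$ with the constant sequences, and write $\widehat H=H_1\oplus H_2$. The orthogonal projection onto $H_1$ is the weak limit along the ultrafilter.

The sequence $(T_n)$ defines an operator $T$ on $\widehat H$ with $\|T\|=L$ and $\langle Tu,u\rangle\ge0$.

**Step 3.** Let $\rho>(1+\sqrt2)/L$. Apply Lemma 6.1 to $\rho T$, and let $(u_n)$ represent the resulting vector. Put $w_n=T_nu_n$.

The weak topology is metrizable on bounded subsets of $H_1$. So we can pass to a subsequence along which $u_n$ and $w_n$ converge weakly, and their norms converge, to the same limits as along the ultrafilter. Then $(u_n)$ has a type $(\alpha,a)\ne(0,0)$, and $(w_n)$ has a type $(\beta,b)$ with

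$$\alpha\le\rho\beta,\qquad a\le\rho b .$$

In particular $\lim\|w_n\|>0$. By Lemma 5.1, there is an operator $A$ on $H$ with $\|A\|\le\rho$ such that $u_n+Aw_n\to0$ along a further subsequence.

Choose $t_n\downarrow0$ so that

$$\Delta x_n:=G(y_n+t_nu_n)-G(y_n)=t_n(w_n+o(1)).$$

The points $(G(y),\,y+AG(y))$ with $y=y_n$ and $y=y_n+t_nu_n$ belong to $\operatorname{Gr}(F+A)$ and tend to $(0,0)$. Their first components differ by $\Delta x_n$. Their second components differ by $t_nu_n+A\Delta x_n=o(\|\Delta x_n\|)$. Hence $F+A$ is not strongly regular at $(0,0)$.

Suppose that $\sigma(\bar p,tA)>0$ for all $t\in[0,1]$. By (1), this function of $t$ is continuous, so it has a positive minimum. Strong regularity then passes from $F$ to $F+A$ in finitely many steps, a contradiction. Thus $\operatorname{rad}F(\bar p)\le\rho$, and the inequality is proved.

**Step 4.** It remains to show that the constant is sharp. Let $\dim H=\infty$, let $e$ be a unit vector, and let $0<\lambda<2$. Construct the function (5) on $H$ from an orthonormal sequence in $e^\perp$, choosing $\omega_0$ with $\lambda/2+\lambda\omega_0<1$. Put

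$$G(y)=y+\lambda f(y)e .$$

By Lemma 4.1(a), at $y\ne0$ the difference between $G$ and the linear operator

$$h\mapsto h+\lambda\langle\gamma(\tau(y)),h\rangle e$$

has $\operatorname{lip}$ at most $\lambda\omega(\tau(y))$. Since $\gamma\perp e$, this operator has norm $\lambda/2+\sqrt{1+\lambda^2/4}$, and its quadratic form is at least $(1-\lambda/2)\|h\|^2$.

Integrating along segments, we see that $G$ is Lipschitz and strongly monotone on $H$. It is therefore a bi-Lipschitz homeomorphism of $H$. Its inverse $F$ is monotone, and

$$\frac1{\operatorname{Sur}F(0)}=\operatorname{lip}G(0)=\frac\lambda2+\sqrt{1+\frac{\lambda^2}4}.$$

We show that $\operatorname{rad}F(0)\ge1$. Let $\|A\|<1$, and put $z=\lambda(I+A)^{-1}Ae$ and $E(y)=y+f(y)z$. Then

$$(F+A)\circ G=(I+A)\circ E,$$

so it suffices to show that $E$ is regular at zero. For $y$ and $d$ close to zero, we have $E(y+d-tz)=E(y)+d$ whenever $t$ is a root of

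$$\psi(t)=t-f(y+d-tz)+f(y).$$

Here $|\psi(0)|\le2\|d\|$. By Lemma 4.1(b), $\psi$ increases at rate at least $1/2$ on a fixed interval about zero. So it has a root with $|t|\le4\|d\|$, and $E$ is regular at zero.

Consequently,

$$\frac{\operatorname{rad}F(0)}{\operatorname{Sur}F(0)}\ge\frac\lambda2+\sqrt{1+\frac{\lambda^2}4},$$

and the right side tends to $1+\sqrt2$ as $\lambda\to2$. ∎
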